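# SUFFICIENT CONDITIONS FOR THE ROTATIONAL SYMMETRY OF STABLE DROPS AND LIQUID BRIDGES

Claude

*Autonomous unpublished manuscript*

Suppose that $k$ bounded immiscible drops, with arbitrary positive surface tensions, form a stable equilibrium in $\mathbb R^N$ under $k$ volume constraints. We prove that if $N\ge k+2$, they are rotationally symmetric about an affine subspace of dimension $k-1$. There is an analogous result in symmetric containers. We then prove that a stable liquid bridge between two disjoint balls is either spherical or rotationally symmetric about the line of centers, in each of three cases: $N\ge5$; $N=3$ and the free surface is an annulus; the bridge has a hyperplane of symmetry containing that line. For $N\ge4$, every stable immersed bridge between parallel hyperplanes is rotationally symmetric. Bridges are assumed smooth and connected, with contact angles in $(0,\pi)$.

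## 1. Introduction.

Suppose that $k$ liquids of prescribed volumes are at rest in a container. At a local minimum of the energy, the second variation of the Lagrangian is non-negative on the variations which preserve the $k$ volumes to first order. An equilibrium with this property is called *stable*. Vogel ([16]) gave spectral conditions under which a critical point with several constraints is a local minimum, and in [17] he developed such conditions for capillary surfaces. The application mentioned in [16] is the liquid bridge between two balls (see also [18]).

To apply a spectral test, one must first have the equilibrium in hand. For bridges between balls this is done by assuming rotational symmetry, so that the free surface is a Delaunay surface. The question is then whether any stable bridges have been missed. Between parallel planes, embedded equilibria are symmetric by Alexandrov reflection (see [21]). Between balls no such theorem can hold, since there are spherical equilibria whose centers lie off the axis. In this paper we derive symmetry from stability.

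For *global* minimizers there is a general principle that each constraint costs one direction of symmetry. Hutchings ([6]), following an idea of White, proved that a minimizing cluster of $k\le N-1$ bubbles is symmetric about an affine subspace of dimension $k-1$. Mariş ([9]), extending Lopes ([8]), proved the same for a large class of integral functionals. With equal surface tensions, minimizing clusters are now much better understood ([10], [20]). The symmetry arguments of [6], [8] and [9] bisect the minimizer and reflect one half. The resulting competitor need not be close to the original, so they do not apply to local minima.

Theorem 2.1 proves the principle for all *stable* configurations of $k$ liquids, provided that $N\ge k+2$. It also has a version in symmetric containers, with wetting energies and potentials. The drops need only be bounded sets of finite perimeter, and nothing is assumed about their singularities. The proof sums the second variation over conformal vector fields on spheres, as Lawson and Simons did in [7]. We use the spheres around an axis, and choose the axis so that all of these fields satisfy all $k$ constraints. This choice is in the spirit of Hersch's balancing ([5]), and rests on the topological fact behind the center transversal theorem ([4], [22]).

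Theorems 3.1 and 4.1 concern bridges between balls. For two balls they show that a stable bridge is spherical or rotationally symmetric if $N\ge5$, or if $N=3$ and the free surface is an annulus, or if there is one hyperplane of symmetry through the axis. The second case is the usual physical bridge, with one contact curve on each ball. In these cases the search for local minima is reduced to spheres and Delaunay surfaces. The closest earlier results known to us are the classifications of stable drops with no support, by Barbosa and do Carmo ([2]), and on a single ball, by Wang and Xia ([19]). We do not settle the two-ball problem when there is no hyperplane of symmetry through the axis and either $N=4$, or $N=3$ and the surface is not an annulus.

Theorem 5.1 concerns immersed bridges between parallel hyperplanes, where reflection is unavailable. Ainouz and Souam ([1]) proved that stable ones are rotationally symmetric if $N=3$ and the genus is zero, or if the contact angle is $\pi/2$ and the boundary components are embedded. See also [15] for right angles. For $N\ge4$ we remove all of these hypotheses.

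Throughout, $N\ge3$. A set is *rotationally symmetric about* an affine subspace $\Pi$ if, up to null sets, it is invariant under every isometry which fixes $\Pi$ pointwise.

## 2. Several liquids.

Write $x=(x',x'')\in\mathbb R^D\times\mathbb R^{N-D}$, where $D\le N$. The container $\Omega$ is an open set with smooth, possibly empty, boundary. A *configuration* $E$ consists of disjoint bounded sets $E_1,\dots,E_k\subset\Omega$ of finite perimeter and positive volume. Let $E_0$ be the rest of $\Omega$. Using reduced boundaries, put
$$\Sigma_{ij}=\Omega\cap\partial^*E_i\cap\partial^*E_j,\qquad W_j=\partial\Omega\cap\partial^*E_j .$$
The energy is
$$\mathcal E(E)=\sum_{0\le i<j\le k}\sigma_{ij}\,\mathcal H^{N-1}(\Sigma_{ij})+\sum_{j=1}^k\Big(\int_{W_j}\beta_j+\int_{E_j}g_j\Big),$$
where the $\sigma_{ij}$ are positive constants and the $\beta_j$ and $g_j$ are smooth functions on $\mathbb R^N$. We consider two kinds of invariance.

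**(R)** $\Omega$, $\beta_j$ and $g_j$ are invariant under all orthogonal transformations of $x'$.

**(T)** They are invariant under all isometries of $x'$, including translations.

A vector field $X$ is *admissible* if it is smooth, compactly supported and tangent to $\partial\Omega$. Let $\Phi_t$ be its flow. For a functional $\mathcal F$, we write $\delta\mathcal F(X)$ and $\delta^2\mathcal F(X)$ for the first two derivatives of $\mathcal F(\Phi_tE)$ at $t=0$. The first variation of $|E_j|$ is
$$\ell_j(X)=\int_{E_j}\operatorname{div}X=\int_{\partial^*E_j}X\cdot\nu .$$
We call $E$ *stable* if there are multipliers $p_j$ so that $\mathcal L=\mathcal E-\sum p_j|E_j|$ satisfies $\delta\mathcal L(X)=0$ for all admissible $X$, and
$$\delta^2\mathcal L(X)\ge0\quad\text{whenever}\quad \ell_1(X)=\dots=\ell_k(X)=0 .$$
The following standard lemma shows that this includes the constrained local minima.

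**Lemma 2.1.** *Suppose that $\Omega$ is connected and $|E_0|>0$. If $E$ minimizes $\mathcal E$ among the configurations with the same volumes in some $L^1$ neighborhood, then $E$ is stable.*

*Proof.* If $\sum c_j\ell_j=0$, then $\sum c_j\chi_{E_j}$ is constant in $\Omega$. It vanishes on $E_0$, so every $c_j$ is zero. Hence there are admissible fields $Y_j$ with $\ell_i(Y_j)=\delta_{ij}$. Put $p_j=\delta\mathcal E(Y_j)$.

Suppose that $\ell_j(X)=0$ for all $j$. Follow the flow of $X$ for time $t$ by the flows of the $Y_j$ for times $s_j$. Energy and volumes are smooth functions of $(t,s)$, and the implicit function theorem gives $s(t)=O(t^2)$ restoring the volumes. Minimality along this curve gives $\delta\mathcal E(X)=0$, so that $\delta\mathcal L=0$ on all admissible fields. The change in $\mathcal E$ along the curve is then $\frac12t^2\delta^2\mathcal L(X)+o(t^2)$, and it must be non-negative. □

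Now let $Z$ be a subspace of $\mathbb R^D$ of dimension $n\ge3$, and let $P_Z$ be the orthogonal projection of $\mathbb R^N$ onto $Z$. Let $\xi\in Z$, with $\xi=0$ in case (R). Put
$$\Pi=\{x:P_Zx=\xi\},\qquad s=|P_Zx-\xi|,\qquad \omega=\frac{P_Zx-\xi}{s}.$$
The orbits of the rotations about $\Pi$ are spheres of dimension $m=n-1$. For a unit normal $\nu$ to an interface, let $\rho$ be the length of the component of $\nu$ tangent to the orbit. For a unit vector $e\in Z$, define
$$X_e=s\,\big(e-(e\cdot\omega)\,\omega\big).$$
This field is Lipschitz, smooth off $\Pi$, and tangent to the orbits. Its flow therefore preserves $\Omega$, $\beta_j$ and $g_j$. Since $\mathcal H^{N-1}(\Pi)=0$, the variations along $X_e$ are defined by the same integrals as for a smooth field.

**Lemma 2.2.** *We have $\ell_j(X_e)=-m\int_{E_j}e\cdot\omega$. If $e_1,\dots,e_n$ is an orthonormal basis of $Z$, then*
$$\sum_{r=1}^n\delta^2\mathcal L(X_{e_r})=-\sum_{i<j}\sigma_{ij}\int_{\Sigma_{ij}}\rho^2\,(n-3+\rho^2).\tag{2.1}$$

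*Proof.* The flow fixes $s$ and the component of $x$ orthogonal to $Z$. It moves $\omega$ on the unit sphere by $\dot\omega=e-(e\cdot\omega)\omega$. The covariant derivative of this field on the sphere is $-(e\cdot\omega)$ times the identity. The flow on the sphere is thus conformal, and the logarithm $h$ of its stretching factor satisfies $\dot h=-e\cdot\omega$. At $t=0$,
$$\ddot h=-\big(1-(e\cdot\omega)^2\big).$$
Summing over $e=e_1,\dots,e_n$ at $t=0$ gives
$$\sum\dot h^2=1,\qquad\sum\ddot h=-m.\tag{2.2}$$

The differential of the flow multiplies lengths tangent to an orbit by $\exp h$. It maps the orthogonal complement of the orbit's tangent space isometrically onto the corresponding complement. Volume is therefore multiplied by $\exp(mh)$, which gives the formula for $\ell_j$. Area on a hypersurface with normal $\nu$ is multiplied by
$$F(h)=\exp(mh)\,\big(1-\rho^2+\rho^2\exp(-2h)\big)^{1/2}.$$
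We have $F'(0)=m-\rho^2$ and $F''(0)=(m-\rho^2)^2+2\rho^2(1-\rho^2)$. By (2.2), the sum of the $n$ second derivatives of the area element is
$$F''(0)-mF'(0)=-\rho^2(m-2+\rho^2).\tag{2.3}$$
The wall $\partial\Omega$ is a union of orbits, so $\rho=0$ on it. The volume element is multiplied by the function $F$ with $\rho=0$. Since $\beta_j$ and $g_j$ are constant along the flow, the wetting, potential and multiplier terms contribute nothing to the sum. This proves (2.1). □

**Lemma 2.3.** *Suppose that $E$ is stable and that $\int_{E_j}\omega=0$ for $j=1,\dots,k$. Then each $E_j$ is rotationally symmetric about $\Pi$.*

*Proof.* By Lemma 2.2, $\ell_j(X_e)=0$ for all $j$ and $e$. We first show that $\delta^2\mathcal L(X_e)\ge0$, although $X_e$ is not smooth.

The quadratic form $\delta^2\mathcal L(X)$ is a sum of integrals against finite measures which are supported in a fixed bounded set and give no mass to $\Pi$. Its integrands are linear, with bounded coefficients, in the products $X\otimes X$, $X\otimes DX$, $DX\otimes DX$ and $X\otimes D^2X$.

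Let $\eta$ be a smooth cutoff function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $X^\epsilon$ be $\eta(s/\epsilon)X_e$, cut off also outside a large ball containing the drops. This field is admissible, and uniformly in $\epsilon$,
$$|X^\epsilon|\le Cs,\qquad|DX^\epsilon|\le C,\qquad|D^2X^\epsilon|\le C/s .$$
Dominated convergence gives $\delta^2\mathcal L(X^\epsilon)\to\delta^2\mathcal L(X_e)$. Also,
$$|\ell_j(X^\epsilon)|=|\ell_j(X^\epsilon-X_e)|\le2\epsilon\,\mathcal H^{N-1}\big(\partial^*E_j\cap\{s\le2\epsilon\}\big)=o(\epsilon).$$
The map $(\ell_1,\dots,\ell_k)$ on admissible fields has finite dimensional range. We may therefore choose admissible $Y^\epsilon$ with $\ell_j(Y^\epsilon)=\ell_j(X^\epsilon)$ for all $j$ and $\|Y^\epsilon\|_{C^2}=o(\epsilon)$. Since $\|X^\epsilon\|_{C^2}=O(1/\epsilon)$, stability gives
$$0\le\delta^2\mathcal L(X^\epsilon-Y^\epsilon)=\delta^2\mathcal L(X^\epsilon)+o(1).$$
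Thus $\delta^2\mathcal L(X_e)\ge0$.

Since $n\ge3$, equation (2.1) now forces $\rho=0$ almost everywhere on every interface. The same is true on the wall. If $K$ is the generator of a rotation about $\Pi$, it follows that $K\cdot\nu=0$ almost everywhere on $\partial^*E_j$, so that $K\cdot D\chi_{E_j}=0$. Hence $E_j$ is invariant under these rotations, and they act transitively on each orbit sphere. □

It remains to find the axis. Let $G_n(\mathbb R^D)$ be the Grassmannian of $n$-dimensional subspaces. We use the following fact ([4], [22]):

> *Any $D-n$ continuous maps which assign to each $Z\in G_n(\mathbb R^D)$ a vector of $Z$ have a common zero.*

Equivalently, the maps are sections of the tautological bundle. The assertion holds because the top Stiefel–Whitney class of that bundle has non-zero $(D-n)$-th power.

**Theorem 2.1.** *Let $E_1,\dots,E_k$ be a stable configuration, with $k\ge1$.*

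(i) *Suppose that* (T) *holds and $D\ge k+2$. Then there is an affine subspace $\Pi'\subset\mathbb R^D$ of dimension $k-1$ so that every $E_j$ is rotationally symmetric about $\Pi'\times\mathbb R^{N-D}$.*

(ii) *Suppose that* (R) *holds and $D\ge k+3$. Then the same is true with a linear subspace $\Pi'\subset\mathbb R^D$ of dimension $k$.*

*Proof.* For (ii), take $n=D-k\ge3$. The $k$ maps
$$Z\longmapsto\int_{E_j}\frac{P_Zx}{|P_Zx|}\,dx\in Z$$
are continuous by dominated convergence, so they have a common zero. Lemma 2.3 applies to this $Z$, with $\xi=0$.

For (i), take $n=D-k+1\ge3$. For each $Z$ and $j$, consider the function
$$\xi\longmapsto\int_{E_j}|P_Zx-\xi|\,dx$$
on $Z$. It is $C^1$ and tends to infinity with $|\xi|$. It is strictly convex, since the projection of Lebesgue measure on $E_j$ gives no mass to a line. Let $\xi_j(Z)$ be its unique minimum point. These points are bounded independently of $Z$, and by uniqueness they depend continuously on $Z$.

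The $k-1=D-n$ maps $\xi_j-\xi_k$, $j<k$, have a common zero $Z$. Let $\xi$ be the common value of the $\xi_j(Z)$. The first order condition at the minimum says that $\int_{E_j}\omega=0$ for each $j$, and Lemma 2.3 applies. □

**Note.** Free drops are the case $D=N$ of (i). The dimension $k-1$ cannot be lowered, since $k$ separated round drops with affinely independent centers form a stable configuration.

## 3. Bridges between balls.

Let $\Omega$ be the complement of $l$ disjoint closed balls with centers $c_i$ and radii $R_i$. Let $E\subset\Omega$ be a bounded open set, and let $\Sigma$ be the closure of $\Omega\cap\partial E$. We call $E$ a *bridge* if the following hold:

- $\Sigma$ is a smooth, compact, connected, embedded hypersurface with boundary $\Sigma\cap\partial\Omega$, and $E$ lies on one side of it.
- $\Sigma$ has constant mean curvature.
- $\Sigma$ meets each ball, and does so at a constant angle $\theta_i\in(0,\pi)$.

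Let $\nu$ be the normal pointing out of $E$, and $\mu$ the outward conormal of $\partial\Sigma$. Let $A=\nabla\nu$ and $H=\operatorname{tr}A$, and let $A^\circ$ be the trace-free part of $A$. On the $i$-th sphere,
$$x-c_i=R_i(\cos\theta_i\,\nu-\sin\theta_i\,\mu).\tag{3.1}$$
Differentiating $(x-c_i)\cdot\nu=R_i\cos\theta_i$ along $\partial\Sigma$ shows that $\mu$ is a principal direction, say $A\mu=\kappa\mu$. On the $i$-th sphere put
$$a=-\frac1{R_i\sin\theta_i},\qquad b=\cot\theta_i,\qquad q=a+b\kappa .$$
The index form is
$$Q(f)=\int_\Sigma\big(|\nabla f|^2-|A|^2f^2\big)-\int_{\partial\Sigma}qf^2,$$
and $Q(f,g)$ will denote the associated bilinear form. The bridge is *stable* if $Q(f)\ge0$ for all $f\in H^1(\Sigma)$ with mean zero.

In the notation of Section 2 we have $k=1$, $\sigma_{01}=1$, $g_1=0$, $p_1=H$, and $\beta_1=-\cos\theta_i$ on the $i$-th sphere. The second variation formula ([13]) says that $\delta^2\mathcal L(X)=Q(X\cdot\nu)$ for admissible $X$. A stable bridge is therefore a stable configuration.

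Let $J=\Delta+|A|^2$, where $\Delta$ is the Laplacian of $\Sigma$. By a *Jacobi field* we mean a function $v$ with $Jv=0$ on $\Sigma$ and $\partial_\mu v=qv$ on $\partial\Sigma$. For such a function $Q(v,f)=0$ for all $f\in H^1(\Sigma)$.

Suppose that the centers are affinely independent and that $N\ge l+1$. Choose coordinates so that their affine span is $Y=\{x'=0\}$, where $x'\in\mathbb R^D$ and $D=N-l+1\ge2$. Condition (R) then holds. The normal components of the rotations about $Y$ are Jacobi fields. In particular this is true of
$$u_j=x_1\nu_j-x_j\nu_1,\qquad j=2,\dots,D .$$

For one ball, the function in the next lemma is the test function of Wang and Xia ([19]). We correct it by the normal component of a rigid motion so that it satisfies the boundary condition on all of the balls at once.

**Lemma 3.1.** *There is a polynomial $P(x)=L(x'')-\dfrac{H|x|^2}{2(N-1)}$, with $L$ affine, so that*
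$$\varphi=x_1\,(1+DP\cdot\nu)-P\,\nu_1$$
*satisfies $J\varphi=|A^\circ|^2x_1$ on $\Sigma$ and $\partial_\mu\varphi=q\varphi$ on $\partial\Sigma$. Here $DP$ is the gradient of $P$ in $\mathbb R^N$.*

*Proof.* Put $\gamma=-H/(N-1)$, so that the Hessian of $P$ is $\gamma I$. Since the centers are affinely independent, we may choose $L$ so that
$$P(c_i)-\tfrac12\gamma R_i^2=R_i\cos\theta_i,\qquad i=1,\dots,l.\tag{3.2}$$
Let $T=1+DP\cdot\nu$. On $\Sigma$ we have
$$\nabla T=A\nabla P,\qquad\nabla\nu_1=A\nabla x_1,\qquad\nabla^2P=\gamma I-(T-1)A .$$
Since $H$ is constant, the Codazzi equation gives $\operatorname{div}A=0$. Therefore
$$\Delta P=-HT,\qquad\Delta T=|A^\circ|^2-|A|^2T,\qquad\Delta x_1=-H\nu_1,\qquad\Delta\nu_1=-|A|^2\nu_1 .$$
In the Laplacian of $\varphi=x_1T-P\nu_1$, the two terms $2A(\nabla x_1,\nabla P)$ cancel, and so do the two terms $HT\nu_1$. What remains is $\Delta\varphi=|A^\circ|^2x_1-|A|^2\varphi$.

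On the $i$-th sphere, Taylor's formula and (3.2) give
$$P-DP\cdot(x-c_i)=R_i\cos\theta_i .$$
Substitute (3.1) into this, and also take the first coordinate of (3.1). We obtain
$$\partial_\mu P=aP+bT,\qquad\mu_1=ax_1+b\nu_1 .$$
Since $\partial_\mu T=\kappa\,\partial_\mu P$ and $\partial_\mu\nu_1=\kappa\mu_1$,
$$\partial_\mu\varphi=(\mu_1T-\nu_1\partial_\mu P)+\kappa\,(x_1\partial_\mu P-P\mu_1)=a\varphi+\kappa b\,\varphi=q\varphi .$$
□

**Theorem 3.1.** *Let $E$ be a stable bridge on $l\le N-1$ disjoint balls with affinely independent centers, and let $Y$ be the affine span of the centers. Suppose that either*

(a) *$N\ge l+3$, or*

(b) *$E$ is symmetric with respect to some hyperplane containing $Y$.*

*Then $\Sigma$ lies on a sphere, or $E$ is rotationally symmetric about $Y$.*

*Proof.* In case (a) we have $D\ge4$. By Theorem 2.1(ii) with $k=1$, $E$ is rotationally symmetric about a subspace of codimension $D-1$ which contains $Y$. Thus (a) implies (b).

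Assume (b), and rotate $x'$ so that the hyperplane is $\{x_1=0\}$. We test stability with odd functions, as Milman and Neeman do for clusters in [10]. The functions $\nu_1$, $u_j$ and $\varphi$ are odd in $x_1$. In particular $u_j$ vanishes where $x_1=0$, so
$$f_j=|u_j|\operatorname{sgn}x_1$$
is Lipschitz on $\Sigma$. Since $|f_j|=|u_j|$, we have $Q(f_j)=Q(u_j)=0$.

Both $f_j$ and $\varphi$ are odd, so they have mean zero. The form $Q$ is non-negative on functions of mean zero, and the Cauchy–Schwarz inequality gives $Q(f_j,\varphi)=0$. On the other hand, by Green's formula and Lemma 3.1,
$$Q(f_j,\varphi)=-\int_\Sigma f_j\,J\varphi=-\int_\Sigma|A^\circ|^2\,|x_1u_j| .$$
Hence $|A^\circ|^2x_1u_j$ vanishes identically.

The interior of $\Sigma$ is connected and real analytic, so one of the three factors vanishes identically. If $A^\circ\equiv0$, then $\Sigma$ lies on a sphere or a hyperplane. It cannot lie on a hyperplane, since it would then be the whole of that hyperplane outside the open balls, which is not compact. For the same reason $x_1\not\equiv0$.

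Thus either $\Sigma$ lies on a sphere, or $u_j\equiv0$ for $j=2,\dots,D$. In the second case $E$ is invariant under the rotations of the $(x_1,x_j)$ planes. These generate $SO(D)$, which is transitive on the spheres around $Y$. □

**Note.** For two balls, (a) reads $N\ge5$. The spherical alternative corresponds to the off-axis equilibria mentioned in the introduction. A sphere of radius $r$ meets the $i$-th ball at the angle $\theta_i$ exactly when its center is at distance $(r^2+R_i^2-2rR_i\cos\theta_i)^{1/2}$ from $c_i$. These two conditions do not force the center onto the axis.

## 4. Annular bridges in three dimensions.

Now let $N=3$ and $l=2$. The orbits about the axis are circles, and the right side of (2.1) is no longer negative when $n=2$. For annuli we use a different Jacobi field, built from the curvature. Fields of this kind go back to Shiffman ([14]), and were used by Ritoré and Ros ([12]) to study stable tori. The use of the Hopf differential along a capillary boundary is due to Nitsche ([11]). We begin with a standard form of Courant's nodal domain argument.

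**Lemma 4.1.** *If $v$ is a Jacobi field on a stable bridge, then $\{v\ne0\}$ has at most two components.*

*Proof.* Suppose that $U_1,U_2,U_3$ are distinct components. The functions $v\chi_{U_i}$ lie in $H^1(\Sigma)$ and are mutually $Q$-orthogonal. Also $Q(v\chi_{U_i})=Q(v,v\chi_{U_i})=0$. Some non-trivial combination $f$ of the first two has mean zero, and $Q(f)=0$.

By stability, $Q(f,g)=0$ for all $g$ of mean zero. Hence there is a constant $C$ with $Q(f,g)=C\int g$ for all $g$. Taking $g$ supported in $U_3$ gives $C=0$. Then $Jf=0$ and $f$ vanishes on $U_3$, which contradicts unique continuation. □

Suppose that $\Sigma$ is an annulus, so that it has one boundary curve on each ball. Choose conformal coordinates $(t,\vartheta)\in[0,t_0]\times\mathbb R/2\pi\mathbb Z$ in which the metric is $e^{2w}(dt^2+d\vartheta^2)$.

**Lemma 4.2.** *Suppose that the annulus $\Sigma$ does not lie on a sphere. Then the coordinate curves are lines of curvature, the principal curvatures depend only on $w$, and $v=\partial w/\partial\vartheta$ is a Jacobi field. Along each boundary curve, $v$ is a nowhere vanishing multiple of the derivative of the geodesic curvature of that curve in the supporting sphere.*

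*Proof.* Since $H$ is constant, $A_{tt}-A_{\vartheta\vartheta}-2iA_{t\vartheta}$ is a holomorphic function of $t+i\vartheta$. Its imaginary part vanishes on the boundary, because $\mu$ is a principal direction. The function is therefore a real constant $2\lambda$. We have $\lambda\ne0$, since $\Sigma$ is not totally umbilic. With $\kappa_0=H/2$, the principal curvatures in the two coordinate directions are
$$\kappa_t=\kappa_0+\lambda e^{-2w},\qquad\kappa_\vartheta=\kappa_0-\lambda e^{-2w}.$$
The Gauss equation is
$$w_{tt}+w_{\vartheta\vartheta}+\kappa_0^2e^{2w}-\lambda^2e^{-2w}=0 .$$
Differentiating with respect to $\vartheta$ gives $v_{tt}+v_{\vartheta\vartheta}+e^{2w}|A|^2v=0$, that is, $Jv=0$.

Let $\tau$ be the unit tangent to a boundary curve. The geodesic curvature of the curve in $\Sigma$ is $k_g=\tau\cdot\partial_\tau\mu=\partial_\mu w$. Differentiating (3.1) in the direction $\tau$ gives $k_g=a+b\kappa_\vartheta$. Since $\partial_\mu=\pm e^{-w}\partial_t$, this says that
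$$\pm w_t=(a+b\kappa_0)\,e^{w}-b\lambda e^{-w}$$
along the boundary. Differentiating with respect to $\vartheta$ gives
$$\pm v_t=\big((a+b\kappa_0)e^w+b\lambda e^{-w}\big)v=e^w(a+b\kappa_t)\,v .$$
This is the condition $\partial_\mu v=qv$.

Finally, the unit normal to the curve within the $i$-th sphere is $\sin\theta_i\,\nu+\cos\theta_i\,\mu$, and $\partial_\tau\tau=-k_g\mu-\kappa_\vartheta\nu$. Up to sign, the geodesic curvature of the curve in that sphere is thus
$$k_g\cos\theta_i+\kappa_\vartheta\sin\theta_i=a\cos\theta_i+\frac{\kappa_\vartheta}{\sin\theta_i}.$$
Its derivative with respect to $\vartheta$ is $2\lambda e^{-2w}v/\sin\theta_i$. □

**Theorem 4.1.** *Let $E$ be a stable bridge between two disjoint balls in $\mathbb R^3$, and suppose that $\Sigma$ is an annulus. Then $\Sigma$ lies on a sphere, or $E$ is rotationally symmetric about the line of centers.*

*Proof.* Suppose that $\Sigma$ does not lie on a sphere, and let $\Gamma$ be one of its boundary curves. This is a simple closed curve on a sphere. The four vertex theorem says that the derivative of its geodesic curvature either vanishes identically or changes sign at least four times. (See [3] for the plane. The spherical statement follows by stereographic projection, which preserves osculating circles.)

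In the second case, Lemma 4.2 gives four points of $\Gamma$, in cyclic order, at which $v$ is alternately positive and negative. Regard $\Sigma$ as a subset of a closed disk with boundary $\Gamma$. A path joining the two positive points must meet any path joining the two negative points. So the positive points cannot lie in one component of $\{v>0\}$ while the negative points lie in one component of $\{v<0\}$. Thus $\{v\ne0\}$ has at least three components, contradicting Lemma 4.1.

Therefore $v=0$ on $\Gamma$. The boundary condition gives $\partial_\mu v=0$ there as well, and $v\equiv0$ by uniqueness for the Cauchy problem. Both fundamental forms of $\Sigma$ are then independent of $\vartheta$.

By the uniqueness part of the fundamental theorem of surfaces, the translations in $\vartheta$ are induced by a one-parameter group of rigid motions. This group is periodic, so it consists of the rotations about a line. Each boundary curve is a circle around this line and lies on one of the spheres, so the line passes through both centers. □

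## 5. Bridges between parallel hyperplanes.

Let $\Omega=\mathbb R^{N-1}\times(0,1)$, so that (T) holds with $D=N-1$. Let $\Sigma$ be a compact, connected, oriented manifold with non-empty boundary, smoothly immersed as a hypersurface in $\overline\Omega$. Its interior is mapped into $\Omega$ and its boundary into $\partial\Omega$. Suppose that $H$ is constant, and that $\Sigma$ meets the two walls at constant angles $\theta_0,\theta_1\in(0,\pi)$. Stability is defined as in Section 3, with $a=0$.

**Theorem 5.1.** *If $N\ge4$ and $\Sigma$ is stable, then $\Sigma$ is a hypersurface of revolution about a line perpendicular to the walls.*

*Proof.* We replace the characteristic functions of Section 2 by winding numbers. The part of $\partial\Sigma$ in the $i$-th wall is a cycle in that hyperplane. It bounds a compactly supported, integrable, integer-valued function $\chi_i$ there. Closing $\Sigma$ with these gives a cycle in $\mathbb R^N$, which bounds a function $\chi$ of the same kind, supported in $\overline\Omega$. For admissible $X$,
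$$\ell(X)=\int_\Sigma X\cdot\nu=\int\chi\operatorname{div}X .$$

Define $\mathcal L$ as before, with area taken on $\Sigma$, wetted areas weighted by the $\chi_i$, and volume weighted by $\chi$. The variation formulas for immersions ([13], [1]) give $\delta\mathcal L(X)=0$ and $\delta^2\mathcal L(X)=Q(X\cdot\nu)$. The computation in Lemma 2.2 is pointwise, and the approximation in Lemma 2.3 uses only that the measures involved are finite and give no mass to the axis. Both therefore remain valid. Let $V=\int\chi$.

We first show that $V\ne0$. If $V=0$, take $X=(x',0)$, cut off far from $\Sigma$. Then $\ell(X)=DV=0$. The flow multiplies volumes and wetted areas by $\exp(Dt)$. It multiplies the area element of $\Sigma$ by the function $F(t)$ of Lemma 2.2, where now $m=D$ and $\rho$ is the length of the horizontal part of $\nu$. By (2.3),
$$\delta^2\mathcal L(X)=\delta^2\mathcal L(X)-D\,\delta\mathcal L(X)=-\int_\Sigma\rho^2(D-2+\rho^2).$$
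This is negative, since $\rho=\sin\theta_i>0$ along the boundary. That contradicts stability.

Since $V\neq0$, the $C^1$ function
$$\xi\longmapsto\int\chi(x)\,|x'-\xi|\,dx=V|\xi|+O(1)$$
has a global maximum or minimum at some $\xi\in\mathbb R^D$. With this $\xi$ and $Z=\mathbb R^D$, we have $\int\chi\,\omega=0$. Thus $\ell(X_e)=0$ for every $e$.

Since $n=D\ge3$, the proof of Lemma 2.3 shows that $\nu$ is everywhere orthogonal to the orbits about the line $\{x'=\xi\}$. The generators of the rotations about this line are therefore tangent to $\Sigma$. They are also tangent to the walls, and hence to $\partial\Sigma$, so their flows preserve $\Sigma$. □
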